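# Succinct Boolean Matrix-Vector Multiplication with Polynomial-Time Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Kamma and Larsen [STOC'18], improving on Larsen and Williams [SODA'17], showed that $\tilde O(n^{3/2})$ bits stored next to a Boolean $n\times n$ matrix $M$ suffice to multiply it by any vector with $\tilde O(n^{3/2})$ cell probes. Both constructions find these bits by exhaustive search over all submatrices. We ask what is possible when the bits must be computed in polynomial time.

We give a deterministic data structure with polynomial-time preprocessing, $\tilde O(n^{5/3})$ extra bits and $\tilde O(n^{5/3})$ probes in the worst case. More generally, with $\tilde O(n^3/\lambda^2)$ extra bits it computes $u^{\intercal}Mv$ from $O(\lambda k)$ entries of $M$ whenever $u$ and $v$ have at most $k$ ones. With unlimited preprocessing, $\tilde O(n^2/\lambda)$ bits would do. We show that this gap is inherent for data structures that work by recording zeros of $M$, assuming that independent sets in random graphs are hard to refute below the spectral threshold. Under a stronger form of the assumption, the same holds for all data structures that probe only the queried submatrix.

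Along the way we prove unconditionally that, with $r$ extra bits, Boolean vector-matrix-vector queries need $\Omega(\min\{n^2,n^3/r\})$ probes, for $r$ up to a small constant times $n^2$. This is tight, and improves the previous bound of $\Omega(n/\lg n)$.

## 1 Introduction

In the Boolean matrix-vector problem we preprocess a matrix $M\in\{0,1\}^{n\times n}$ so that, for any query $v\in\{0,1\}^n$, the product $Mv$ over the Boolean semiring can be computed quickly. In the vector-matrix-vector problem the query is a pair $(u,v)$ and the answer is the bit $u^{\intercal}Mv$. This bit says whether the submatrix selected by $u$ and $v$ contains a one. Through the Online Matrix-Vector (OMV) conjecture of Henzinger et al. [HKNS15], the two problems underlie many conditional lower bounds for dynamic data structures.

Both problems become much easier if only memory accesses are counted. Larsen and Williams [LW17] gave cell probe data structures with $\tilde O(n^{3/2})$ probes for $u^{\intercal}Mv$ and $\tilde O(n^{7/4})$ probes for $Mv$. Chakraborty, Kamma and Larsen [CKL18] reduced the latter to $\tilde O(n^{3/2})$. All these data structures are *systematic*: they keep $M$ as it is and add a short string $R$, whose length $r$ is called the *redundancy*. It is also shown in [CKL18] that a systematic data structure for $Mv$ that probes $t$ entries of $M$ must have $tr=\Omega(n^3)$, for $n\le r\le n^2/4$.

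**The Cost of Preprocessing.** These upper bounds show that a good string $R$ exists, but they give no efficient way to find it. The preprocessing repeatedly searches all $4^n$ submatrices for one that is all zero, or nearly so, and has many entries not yet recorded. Even the first search is an instance of the NP-hard maximum edge biclique problem [Pee03]. A worst-case guarantee seems to require the search, since a large all-zero submatrix that the preprocessing misses may still be presented as a query. This leads to our question.

> *What trade-off between redundancy and probes is possible if $R$ must be computed in polynomial time?*

**Data Structures with Faster Preprocessing.** Williams [Wil07] obtains worst-case query time $O(n^2/\lg^2 n)$ after polynomial preprocessing. The word-RAM data structure of [LW17] avoids the search by learning from expensive queries, so its bound is amortized. Its worst-case version uses $\exp(O(n^\varepsilon))$ preprocessing time. Polynomial savings are known for matrices of bounded VC-dimension [ABM25] and for certain hinted variants of OMV [AVW26]. We know of no earlier systematic data structure for general matrices that has polynomial-time preprocessing and both $r$ and worst-case $t$ at most $n^{2-\Omega(1)}$.

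**Lower Bounds for One-Bit Queries.** To measure the price of efficient preprocessing, we need to know the optimum without it. For Boolean $u^{\intercal}Mv$ this was not known. The bounds in [CKL18] are $tr=\Omega(n^2)$ and $t=\Omega(n/\lg n)$, against the upper bound $tr=O(n^3)$. General methods for systematic data structures [GM07, GHL+26] also stop at $tr=\Omega(n^2)$ for a one-bit problem on $n^2$ input bits.

### 1.1 Our Results

Our main result is that the exhaustive search can be avoided. We write $|v|$ for the number of ones in $v$.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given $M\in\{0,1\}^{n\times n}$ and an integer $1\le\lambda\le n$, computes a string $R$ of $O((n^3/\lambda^2)\lg^2 n)$ bits. Given $R$, deterministic polynomial-time query algorithms compute*

1. *$u^{\intercal}Mv$ by probing at most $2\lambda\sqrt{|u||v|}$ entries of $M$, and*
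2. *$Mv$ by probing at most $n+2\lambda(1+\lg n)\sqrt{n|v|}$ entries of $M$.*

Take $\lambda=\lceil n^{2/3}\rceil$ and cells of $\Omega(\lg n)$ bits. The redundancy is then $O(n^{5/3}\lg^2 n)$, and every query makes $O(n^{5/3}\lg n)$ cell probes, including those that read $R$. The theorem bounds probes only; we do not claim subquadratic running time.

Next we determine the trade-off for unlimited preprocessing. Call $(u,v)$ a *weight-$k$ query* if $|u|,|v|\le k$.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for $1/c\le k\le n$ and $1\le r\le cn^2$. A systematic data structure with redundancy $r$ that answers each weight-$k$ query with probability at least $2/3$ must make*
$$t=\Omega\big(\min\{k^2,\;kn^2/r\}\big)$$
*probes. With unlimited preprocessing, $O(\min\{k^2,(kn^2/r)\lg(2n/k)\})$ probes suffice.*

The upper bound here is the construction of [LW17], and the lower bound is new. For $k=n$ they match up to a constant factor. Since $Mv$ determines $u^{\intercal}Mv$, the theorem also extends the matrix-vector lower bound of [CKL18] to constant error with no logarithmic loss, for $r\le cn^2$.

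Thus $O(\lambda k)$ probes for weight-$k$ queries cost about $n^2/\lambda$ bits of redundancy, whereas Theorem 1.1 spends about $n^3/\lambda^2$. Our last result explains the difference for two classes of data structures.

- In a **cover** data structure, the preprocessing also outputs a set $Z$ of zero entries of $M$, determined by $R$ and the random coins. The query algorithm answers $0$ only if each entry of the queried submatrix lies in $Z$ or has been probed.
- In a **local** data structure, $R$ is arbitrary and the query algorithm is computationally unbounded, but it probes only entries of the queried submatrix.

The vector-matrix-vector data structures of [LW17] and of Theorem 1.1 belong to both classes. The data structure of [CKL18] certifies its zero outputs in the same way.

An algorithm *refutes independent sets of size $s$ in $G(N,p)$* if two conditions hold for all large $N$. It accepts a graph drawn from $G(N,p)$ with probability at least $2/3$, and it rejects every graph that has such a set with probability at least $2/3$. An *entropy oracle* takes a circuit and a number $j$ in unary, and returns the entropy of the circuit's output on a uniform input to within $1/j$. It can be implemented by queries to a promise problem in $\mathsf{SZK}\subseteq\mathsf{AM}\cap\mathsf{coAM}$ [GSV99].

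**Theorem 1.3.** *There is a constant $c>0$ such that the following holds. Let $k,r,p$ be polynomial-time computable functions of $n$ with $1/c\le k\le n$, $r\geq 1$ and $r\lg n/(cn^2)\le p\le 1/2$. Suppose a data structure with randomized polynomial-time preprocessing and redundancy $r$ answers each weight-$k$ query with probability at least $2/3$, using at most $ck^2$ probes.*

1. *If it is a cover data structure, then a randomized polynomial-time algorithm refutes independent sets of size $4k$ in $G(2n,p)$.*
2. *If it is local, then a randomized polynomial-time algorithm with an entropy oracle does so.*

Spectral methods refute independent sets of size about $\sqrt{N/p}$, and this is believed to be the limit for polynomial time.

**Refutation Hypothesis.** *For constants $0\le\alpha<1$ and $0<\beta<(1+\alpha)/2$, no randomized polynomial-time algorithm refutes independent sets of size $\lceil N^\beta\rceil$ in $G(N,N^{-\alpha}/2)$.*

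The case $\alpha=0$ follows from the planted clique conjecture. The whole range is supported by sum-of-squares lower bounds [BHK+16, JPR+21].

**Corollary 1.4.** *Let $\rho<2$ and $0<\kappa<1$ satisfy $\rho+2\kappa<3$, and let $k=\Theta(n^\kappa)$. Under the Refutation Hypothesis, no cover data structure with polynomial-time preprocessing and redundancy $O(n^\rho)$ answers weight-$k$ queries with $ck^2$ probes. For $\kappa<1/2$ the planted clique conjecture suffices. The same conclusion holds for local data structures if the hypothesis holds against algorithms with an entropy oracle.*

Take $k$ to be a large constant times $\lambda=n^\kappa$, where $1/2\le\kappa<1$. For these classes and under these hypotheses, the redundancy in part 1 of Theorem 1.1 then has the best possible exponent. Put differently, answering weight-$k$ queries with $ck^2$ probes takes $\tilde\Theta(n^2/k)$ bits if preprocessing is free, and $n^{3\pm o(1)}/k^2$ bits if it runs in polynomial time.

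The separation comes from queries of sublinear weight. It does not decide whether the worst-case exponent $5/3$ can be lowered to $3/2$ in polynomial time, and we leave that open.

**Techniques.** Our preprocessing never finds an all-zero submatrix. It solves one semidefinite program, chosen so that an expensive query would yield a better solution. The objective is a variant of maximum-margin matrix factorization [SRJ04], and compressing large-margin vectors by projection is standard [AV06]. Vector relaxations have been used in place of rectangles in other settings [AN06, HKS12].

Theorem 1.2 embeds set disjointness at hidden positions of a sparse random matrix similar to that of [CKL18], and applies the method of Bar-Yossef et al. [BJKS04]. Theorem 1.3 uses the same lemma. It is in the spirit of reductions from refutation to learning [DLS14].

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Logarithms $\lg$ are in base $2$, and $h$ is the binary entropy function. A *rectangle* is a set $A\times B\subseteq[n]^2$, and it is *empty* if $M$ is zero on it. We identify a query $(u,v)$ with the rectangle formed by the supports of $u$ and $v$.

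**Data Structures.** The query algorithm reads $R\in\{0,1\}^r$ for free, and a probe reads one entry of $M$. In a randomized data structure, the preprocessing and the query algorithm share a random string $\omega$. A polynomial-time preprocessing algorithm reads only a polynomially long prefix of $\omega$. The success probability is over $\omega$, for each fixed matrix and query. By cutting it off, we may assume that the query algorithm halts within its probe bound even when given a wrong $R$.

**Dimension Reduction.** We use the derandomized Johnson–Lindenstrauss lemma.

**Proposition 2.1** ([EIO02, Siv02])**.** *Given $m$ rational vectors and $0<\varepsilon<1/2$, one can deterministically compute a linear map $\Pi$ into $\mathbb R^d$, with $d=O(\varepsilon^{-2}\lg m)$, such that $\|\Pi z\|^2\in(1\pm\varepsilon)\|z\|^2$ for each given vector $z$. The time is polynomial in the input size and $1/\varepsilon$.*

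**Information Theory.** Besides the chain rule we need two standard facts.

**Proposition 2.2** (Donsker–Varadhan inequality)**.** *For distributions $P,Q$ and a real function $g$, we have $\mathbb E_P[g]\le D_{\mathrm{KL}}(P\|Q)+\lg\mathbb E_Q[2^g]$.*

The Hellinger distance is the metric given by $d_H^2(P,Q)=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$.

**Proposition 2.3** (see [BJKS04])**.** *The total variation distance between $P$ and $Q$ is at most $\sqrt2\,d_H(P,Q)$. If $T$ is drawn from $P$ or from $Q$ according to a uniform bit, then the mutual information between $T$ and that bit is at least $d_H^2(P,Q)$.*

## 3 Upper Bound with Polynomial-Time Preprocessing

In this section we prove Theorem 1.1. We assume $n\ge2$.

**Preprocessing.** We assign a vector $\mathbf a_i$ to each row and a vector $\mathbf b_j$ to each column. A large inner product will certify that an entry is zero. Define
$$\Phi=\frac\lambda2\Big(\sum_i\|\mathbf a_i\|^2+\sum_j\|\mathbf b_j\|^2\Big)+\sum_{M_{ij}=0}\big(1-\langle\mathbf a_i,\mathbf b_j\rangle\big)_++8n^2\sum_{M_{ij}=1}\langle\mathbf a_i,\mathbf b_j\rangle_+ .$$
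Let $\Phi^*$ be the minimum of $\Phi$ over vectors of any dimension. Taking all vectors to be zero shows that $\Phi^*\le n^2$.

> **Algorithm 1: Preprocessing $M$**
> 1. Compute vectors $\mathbf a_i,\mathbf b_j$ with $\Phi\le\Phi^*+1/2$.
> 2. Apply Proposition 2.1 with $\varepsilon=\lambda/(48n)$ to all vectors $\mathbf a_i$, $\mathbf b_j$ and $\mathbf a_i\pm\mathbf b_j$, obtaining a map $\Pi$ into $\mathbb R^d$.
> 3. Round the coordinates of $\Pi\mathbf a_i$ and $\Pi\mathbf b_j$ to multiples of $1/(100nd)$, obtaining $\hat{\mathbf a}_i$ and $\hat{\mathbf b}_j$.
> 4. Return $R=(\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_n,\hat{\mathbf b}_1,\dots,\hat{\mathbf b}_n)$.

Step 1 takes polynomial time. Indeed, $\Phi$ is a convex, piecewise linear function of the $2n\times2n$ Gram matrix $Y$ of the vectors, with a polynomial Lipschitz constant. Since $\Phi\ge\operatorname{tr}(Y)/2$, it suffices to minimize over $\{Y\succeq0:\operatorname{tr}Y\le2n^2\}$. This set is bounded and contains a ball of radius $1/2$ around the identity. The ellipsoid method [GLS88] therefore finds a feasible $Y$ within $1/4$ of the optimum. Factoring $Y$ to inverse polynomial precision gives rational vectors as required.

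**Lemma 3.1.** *The vectors computed in step 1 satisfy the following.*

1. *If $M_{ij}=1$ then $\langle\mathbf a_i,\mathbf b_j\rangle\le1/4$.*
2. *Every vector has squared norm at most $3n/\lambda$.*
3. *Every empty rectangle $A\times B$ has at most $2\lambda\sqrt{|A||B|}$ entries with $\langle\mathbf a_i,\mathbf b_j\rangle\le1/2$.*

*Proof.* All terms of $\Phi$ are nonnegative and $\Phi\le2n^2$, which gives part 1.

For part 2, replace $\mathbf a_i$ by zero. The first term of $\Phi$ drops by $\lambda\|\mathbf a_i\|^2/2$, the second grows by at most $n$, and the third does not grow. No change can lower $\Phi$ by more than $1/2$, so $\|\mathbf a_i\|^2\le(2n+1)/\lambda$. Columns are symmetric.

For part 3, assume $A,B\neq\emptyset$ and let $m$ be the number of entries in question. Give all vectors one new coordinate. Its value is $\sigma$ for rows in $A$, $\sigma'$ for columns in $B$, and zero elsewhere, where $\sigma,\sigma'>0$ satisfy
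$$\sigma^2=\tfrac12\sqrt{|B|/|A|},\qquad \sigma'^2=\tfrac12\sqrt{|A|/|B|}.$$
Inner products on $A\times B$ grow by $\sigma\sigma'=1/2$, and all others are unchanged. The third term of $\Phi$ is unchanged because the rectangle is empty. The second term drops by at least $m/2$, and the first grows by $\frac\lambda2\sqrt{|A||B|}$. Hence $m\le\lambda\sqrt{|A||B|}+1\le2\lambda\sqrt{|A||B|}$. ∎

The string $R$ determines the set
$$Z=\{(i,j):\langle\hat{\mathbf a}_i,\hat{\mathbf b}_j\rangle>3/8\}.$$

**Claim 3.2.** *The string $R$ has $O((n^3/\lambda^2)\lg^2n)$ bits. The matrix $M$ is zero on $Z$, and every empty rectangle satisfies*
$$|(A\times B)\setminus Z|\le2\lambda\sqrt{|A||B|}.\tag{1}$$

*Proof.* We have $d=O((n/\lambda)^2\lg n)$. The projected vectors have squared norm at most $6n$, so each rounded coordinate takes $O(\lg n)$ bits. This gives the size of $R$.

By the identity $4\langle\mathbf a,\mathbf b\rangle=\|\mathbf a+\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$, the map $\Pi$ changes $\langle\mathbf a_i,\mathbf b_j\rangle$ by at most $\varepsilon(\|\mathbf a_i\|^2+\|\mathbf b_j\|^2)/2\le1/16$. Rounding moves each vector by at most $1/(100n\sqrt d)$, and so changes the inner product by less than $1/16$. Thus $\langle\mathbf a_i,\mathbf b_j\rangle>1/4$ on $Z$ and $\langle\mathbf a_i,\mathbf b_j\rangle<1/2$ off $Z$. Now apply parts 1 and 3 of Lemma 3.1. ∎

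**Answering queries.** For a query $A\times B$, we compute $(A\times B)\setminus Z$ from $R$. If this set violates (1), we answer $1$. Otherwise we probe all of it and report whether it contains a one. This proves part 1 of Theorem 1.1.

For $Mv$ we scan each row.

> **Algorithm 2: Querying $Mv$**
> 1. Let $B=\{j:v_j=1\}$.
> 2. For each row $i$, probe the entries $(i,j)\notin Z$ with $j\in B$ in increasing order of $j$, stopping at the first one.
> 3. Output $1$ for row $i$ if a one was found, and $0$ otherwise.

The output is correct because $M$ is zero on $Z$. A single row may be expensive, but the scanned parts of all rows split into a few families of empty rectangles with disjoint rows and columns. The next lemma completes the proof of Theorem 1.1.

**Lemma 3.3.** *Algorithm 2 makes at most $n+2\lambda(1+\lg n)\sqrt{n|B|}$ probes.*

*Proof.* At most $n$ probes return a one. Let $f_i$ be the least $j\in B$ with $M_{ij}=1$, or $n+1$ if there is none. The binary expansion of $f_i-1$ partitions $\{1,\dots,f_i-1\}$ into dyadic intervals of distinct lengths. For a dyadic interval $Q$, let $A_Q$ be the set of rows whose partition uses $Q$.

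Each rectangle $A_Q\times(B\cap Q)$ is empty. Every probe that returns zero lies in one of these rectangles and outside $Z$. As $Q$ ranges over the intervals of one fixed length, the sets $A_Q$ are pairwise disjoint, and so are the sets $B\cap Q$. By (1) and Cauchy–Schwarz, this length accounts for at most
$$\sum_Q2\lambda\sqrt{|A_Q||B\cap Q|}\le2\lambda\sqrt{n|B|}$$
probes. There are at most $1+\lg n$ lengths. ∎

## 4 Tight Lower Bound on the Boolean Vector-Matrix-Vector Problem

In this section we prove Theorem 1.2. We show that to save probes inside a rectangle, $R$ must carry a constant amount of information for each of its rows. We will use this statement again in Section 5.2. Throughout, $\gamma=10^{-4}$.

**A Family of Input Matrices.** Fix pairwise disjoint rectangles $A_1\times B_1,\dots,A_m\times B_m$, each with $a\ge1/\gamma$ rows and $b$ columns. A *segment* is a set $\{i\}\times B_\ell$ with $i\in A_\ell$. There are $L=ma$ segments.

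Independently for each segment $s$, choose a uniform entry $C_s\in s$, called its *candidate*, and a bit $x_s$ with $\Pr[x_s=1]=1/4$. Let $X(C,x)$ be the matrix whose ones are the candidates $C_s$ with $x_s=1$.

**Lemma 4.1.** *Suppose that for every matrix $X$ that is zero outside the rectangles, a string $R$ is generated from $X$, $\omega$ and possibly further independent coins. Suppose that for every such $X$, every $\ell$ and every $A\subseteq A_\ell$, an algorithm given $R$ and $\omega$ decides with probability at least $2/3$ whether $A\times B_\ell$ is empty, using at most $\gamma ab$ probes. Then for $X=X(C,x)$,*
$$I(R;x\mid C,\omega)\ge\gamma L.$$

To prove the lemma, assume that $I(R;x\mid C,\omega)<\gamma L$. We generate $x$ together with $m$ queries. For each segment, independently choose a uniform bit $D_s$.

- If $D_s=0$, let $x_s$ be uniform and $y_s=0$.
- If $D_s=1$, let $x_s=0$ and $y_s$ be uniform.

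Then $x$ has the required distribution. Query $\ell$ is the union of the segments $s\subseteq A_\ell\times B_\ell$ with $y_s=1$. Since $R$ is independent of $(y,D)$ given $(x,C,\omega)$,
$$I(R;x,y,D\mid C,\omega)<\gamma L.\tag{2}$$

Run all $m$ queries. Let $z\in\{0,1\}^m$ be the answers, and let $S$ be the set of segments whose candidate is probed at least once.

**Claim 4.2.** $\mathbb E|S|\le5\gamma L$.

*Proof.* Let $L_0$ and $L_1$ count the segments $s\in S$ with $x_s=0$ and $x_s=1$, respectively.

Condition on $x,y,\omega,R$ and on the candidates with $x_s=1$. This fixes all probes, while the other candidates remain uniform in their segments. There are at most $m\gamma ab$ probes, so $\mathbb E[L_0]\le m\gamma ab/b=\gamma L$.

To bound $L_1$, condition instead on $V=(C,\omega,D,y)$. Let $P$ be the conditional distribution of $(R,x)$, and let $Q$ be the product of its two marginals. Under $Q$, each newly probed candidate is a one with probability at most $1/2$, given everything seen so far. Hence
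$$\mathbb E_Q\big[(3/2)^{L_1}(1/2)^{L_0}\big]\le1.$$
Apply Proposition 2.2, average over $V$ and use (2). This gives
$$\lg(3/2)\,\mathbb E[L_1]-\mathbb E[L_0]\le I(R;x\mid V)<\gamma L.$$
Since $\lg(3/2)>1/2$, we get $\mathbb E[L_1]\le4\gamma L$. ∎

**The Record of the Queries.** Define $T=(C,\omega,R,S,x_S,z)$. We record the probed candidates only as a set, since recording their order would cost a logarithmic factor. The encodings in [BL13, CKL18] save this factor in a similar way.

By subadditivity of entropy, concavity of $h$ and Claim 4.2, we have $H(S,x_S)\le(h(5\gamma)+5\gamma)L$. Also $H(z)\le m\le\gamma L$. Since $(C,\omega)$ is independent of $(x,y,D)$, inequality (2) gives
$$I(x,y;T\mid D)\le I(x,y;R\mid D,C,\omega)+H(S,x_S)+H(z)\le\big(7\gamma+h(5\gamma)\big)L<\frac L{72}.\tag{3}$$

The record $T$ is not the transcript of a communication protocol. However, it has the product property on which the argument of [BJKS04] rests; such variables are called pseudotranscripts in [PP16]. Note that $T$ is defined for all $x,y\in\{0,1\}^L$, including pairs that intersect.

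**Claim 4.3.** *For each value $\tau$ there are nonnegative functions $f_\tau,g_\tau$ such that $\Pr[T=\tau\mid x,y]=f_\tau(x)g_\tau(y)$ for all $x,y\in\{0,1\}^L$.*

*Proof.* Write $\tau=(C',\omega',R',S',\xi,z')$. Let $X_\tau$ be the matrix whose ones are the candidates $C'_s$ with $s\in S'$ and $\xi_s=1$. Define
$$f_\tau(x)=\Pr[(C,\omega,R)=(C',\omega',R')\mid x]\cdot\mathbf 1[x_{S'}=\xi].$$
Let $g_\tau(y)$ indicate that the queries given by $y$, run with $R'$ and $\omega'$ on $X_\tau$, probe the candidates of exactly the segments in $S'$ and output $z'$.

Suppose $x_{S'}=\xi$. The executions on $X(C',x)$ and on $X_\tau$ agree until they probe a candidate outside $S'$. So if either probes exactly the candidates of $S'$, the two executions are identical. The claim follows. ∎

*Proof of Lemma 4.1.* We follow [BJKS04]. The pairs $(x_s,y_s)$ are independent given $D$, so
$$I(x,y;T\mid D)\ge\sum_sI(x_s,y_s;T\mid D).$$

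Fix $s$ and the bits $D_{s'}$ for $s'\ne s$. For $i,j\in\{0,1\}$, let $P_{ij}$ be the distribution of $T$ when $(x_s,y_s)=(i,j)$ and the other pairs are drawn according to the fixed bits. The remaining coordinates of $x$ are then independent of those of $y$. By Claim 4.3, $P_{ij}(\tau)$ is a function of $(i,\tau)$ times a function of $(j,\tau)$. Hence $P_{00}P_{11}=P_{10}P_{01}$ pointwise, and so
$$d_H(P_{10},P_{01})=d_H(P_{00},P_{11}).$$

Consider the query for the rectangle containing $s$. Its correct answer is $0$ under $P_{00}$ and $1$ under $P_{11}$. The two distributions are therefore at total variation distance at least $1/3$, and $d_H^2(P_{00},P_{11})\ge1/18$.

By Proposition 2.3 and the triangle inequality, the information between $(x_s,y_s)$ and $T$, averaged over $D_s$, is at least
$$\tfrac12\big(d_H^2(P_{00},P_{10})+d_H^2(P_{00},P_{01})\big)\ge\tfrac14d_H^2(P_{10},P_{01})\ge\tfrac1{72}.$$
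Summing over $s$ contradicts (3). ∎

*Proof of Theorem 1.2.* Let $c\le\gamma/8$, and set $a=k$ and $b=\min\{k,\lfloor\gamma n^2/(8r)\rfloor\}\ge1$. Pack $m=\lfloor n/a\rfloor\lfloor n/b\rfloor$ disjoint $a\times b$ rectangles into the matrix. Then $L\ge n^2/(4b)\ge2r/\gamma$, so
$$I(R;x\mid C,\omega)\le r<\gamma L.$$
Lemma 4.1 gives $t>\gamma kb=\Omega(\min\{k^2,kn^2/r\})$.

For the upper bound we proceed as in [LW17]. While some empty rectangle with sides at most $k$ has more than $t$ entries outside the rectangles listed so far, add it to the list. The list has at most $n^2/t$ members, each described by $O(k\lg(2n/k))$ bits. A query with more than $t$ unlisted entries has answer $1$, and for any other query we probe its unlisted entries. Alternatively, $k^2$ probes always suffice. ∎

## 5 Conditional Lower Bound for Polynomial-Time Preprocessing

In this section we prove Theorem 1.3. A refutation algorithm does not know where an empty rectangle might be, so it cannot ask the corresponding query. We use the preprocessing alone. If the data structure is fast, then $R$ must say something about many entries of every empty $k\times k$ rectangle. On a random matrix, $R$ is too short to do this for more than a small fraction of all entries.

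Set
$$\delta=\gamma/10,\qquad K=\lceil24\delta^{-2}\ln n\rceil,\qquad q=1-(1-p)^{1/K}\ge p/K.$$
A matrix is *$q$-random* if its entries are independent and each is $1$ with probability $q$. For a small enough constant $c$, the assumption on $p$ gives
$$r/(qn^2)\le\delta/8.\tag{4}$$

A *score* is a randomized algorithm that maps a matrix $M$ to a function $g:[n]^2\to[0,1]$ and has the following two properties.

- **(S1)** For every $M$ and every empty $k\times k$ rectangle, the expected average of $g$ over the rectangle is at least $\delta$.
- **(S2)** For $q$-random $M$, the expected average of $g$ over $[n]^2$ is at most $\delta/4$.

**Lemma 5.1.** *Independent sets of size $4k$ in $G(2n,p)$ can be refuted in randomized polynomial time with $K$ calls to a score.*

*Proof.* We use Algorithm 3, ignoring the exponentially small error caused by sampling with finite precision.

> **Algorithm 3: Refutation from a Score**
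> 1. Split the vertices uniformly into two sets of size $n$. Let $M$ be the adjacency matrix between them.
> 2. For each one of $M$, draw $K$ independent bits of mean $q$, conditioned on not all being zero. For each zero of $M$, take $K$ zeros. This defines matrices $M_1,\dots,M_K$.
> 3. For each $\ell$, randomly permute the rows and the columns of $M_\ell$, apply the score, and undo the permutations. Call the result $g_\ell$.
> 4. Accept if $F(e):=\frac1K\sum_\ell g_\ell(e)<\delta/2$ for every entry $e$.

Suppose the graph is drawn from $G(2n,p)$. Since $1-p=(1-q)^K$, the matrices $M_\ell$ are independent and $q$-random. Each permuted matrix is $q$-random and independent of its permutations, which send a fixed entry $e$ to a uniform position. By (S2), the variables $g_\ell(e)$ are independent with mean at most $\delta/4$. Hoeffding's inequality gives
$$\Pr[F(e)\ge\delta/2]\le\exp(-K\delta^2/8)\le n^{-3}.$$
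So the algorithm accepts with probability at least $1-1/n$.

Now suppose the graph has an independent set of size $4k$. By Chebyshev's inequality, each side receives at least $k$ of its vertices with probability at least $1-1/k$. In that case some $k\times k$ rectangle is empty in $M$, and hence in every $M_\ell$. Condition on these matrices. The averages of the $g_\ell$ over the rectangle are independent, and by (S1) each has mean at least $\delta$. By Hoeffding's inequality, the average of $F$ over the rectangle is at least $\delta/2$ with probability at least $1-n^{-3}$. The algorithm then rejects. ∎

It remains to build a score from each kind of data structure.

### 5.1 Cover Data Structures

*Proof of Theorem 1.3, part 1.* Run the preprocessing and let $g$ be the indicator of $Z$.

On an empty $k\times k$ rectangle the query algorithm answers $0$ with probability at least $2/3$. When it does, all but $ck^2$ entries of the rectangle lie in $Z$. This gives (S1).

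For (S2), fix $\omega$. Then $Z$ takes at most $2^r$ values. It can equal a set $Z'$ only if $M$ is zero on $Z'$, which has probability at most $\exp(-q|Z'|)$. Therefore $\mathbb E[\exp(q|Z|)]\le2^r$, and Jensen's inequality gives $\mathbb E|Z|\le r/q$. Now (S2) follows from (4), and Lemma 5.1 applies. ∎

### 5.2 Local Data Structures

Here there is no set $Z$. Instead we measure how much $R$ reveals about each entry.

*Proof of Theorem 1.3, part 2.* For a set $W$ of entries, draw independent bits $(x_e)_{e\in W}$ of mean $1/4$. Let $R$ be the output of the preprocessing on the matrix whose ones are $\{e\in W:x_e=1\}$. Order the entries lexicographically, and for $e\in W$ put
$$J_e(W)=I(R;x_e\mid x_{<e},\omega)\in[0,1].$$
By the chain rule,
$$\sum_{e\in W}J_e(W)\le r.\tag{5}$$

Given $M$, form $W$ by taking all ones of $M$ and adding every other entry independently with probability $1/k$. Define $g^*(e)=J_e(W\cup\{e\})$. We have
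$$J_e=H(x_e)+H(R,x_{<e},\omega)-H(R,x_{\le e},\omega),$$
and these variables are sampled by circuits of polynomial size. With the entropy oracle we can thus compute $g:[n]^2\to[0,1]$ within $\delta/8$ of $g^*$ everywhere. We show that $g$ is a score.

In both cases below, entries belong to $W$ independently of one another. Hence
$$\Pr[e\in W]\cdot\mathbb E[g^*(e)]=\mathbb E\big[\mathbf 1[e\in W]\,J_e(W)\big].\tag{6}$$

*Property (S2).* If $M$ is $q$-random, then $\Pr[e\in W]\ge q$. By (5) and (6), $\sum_e\mathbb E[g^*(e)]\le r/q$. By (4), the expected average of $g$ is at most $\delta/8+\delta/8$.

*Property (S1).* Fix $M$ and an empty $k\times k$ rectangle $A\times B$. Let $A'$ be the set of rows $i\in A$ for which $\{i\}\times B$ contains exactly one element of $W$. Each row qualifies independently with probability $(1-1/k)^{k-1}>1/3$. Since $k\ge1/c$ is large, $|A'|\ge k/4$ with probability at least $1/2$.

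Condition on such an $A'$ and on the part of $W$ outside $A'\times B$. The elements of $W$ inside $A'\times B$ are now independent uniform candidates $C$, one for each row. Let $x'$ denote their bits.

We apply Lemma 4.1 with $m=1$, $a=|A'|$ and $b=k$. The bits $x_e$ outside $A'\times B$ serve as the further coins used to generate $R$. This is legitimate because the query algorithm is local: on a query inside $A'\times B$ it never probes those entries, and they do not affect the correct answer. For $c\le\gamma/4$ we have $a\ge1/\gamma$ and $ck^2\le\gamma ab$. The lemma gives
$$I(R;x'\mid C,\omega)\ge\gamma k/4.$$

For fixed $C$ and a candidate $e$, the bits are independent and conditioning does not increase entropy. Therefore
$$J_e(W)=H(x_e)-H(x_e\mid R,x_{<e},\omega)\ge I(R;x_e\mid x'_{<e},\omega).$$
Summed over the candidates and averaged over $C$, the right side equals $I(R;x'\mid C,\omega)$. Removing the conditioning, we obtain
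$$\mathbb E\sum_{e\in W\cap(A\times B)}J_e(W)\ge\gamma k/8.$$

Every $e\in A\times B$ has $\Pr[e\in W]=1/k$. By (6), the expected average of $g^*$ over $A\times B$ is at least $\gamma/8$. That of $g$ is at least $\gamma/8-\delta/8\ge\delta$. Lemma 5.1 completes the proof. ∎

*Proof of Corollary 1.4.* If $\kappa<1/2$, let $\alpha=0$. Otherwise choose a rational $\alpha$ with $2\kappa-1<\alpha<\min\{1,2-\rho\}$. In both cases choose $\beta$ with $\kappa<\beta<(1+\alpha)/2$.

Let $p=N^{-\alpha}/2$ and $n=\lfloor N/2\rfloor$, discarding one vertex if $N$ is odd. For large $N$ we have $p\ge r\lg n/(cn^2)$ and $N^\beta\ge4k+1$. Theorem 1.3 then yields an algorithm that refutes independent sets of size $\lceil N^\beta\rceil$ in $G(N,p)$, contrary to the hypothesis. ∎
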